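\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amsfonts,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\allowdisplaybreaks

\title{\LARGE \bf On Dynamic Mode Decomposition of Control-affine Systems\\ Outside the Native Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singular control Liouville dynamic mode decomposition is known to recover polynomial control-affine systems when the control occupation kernels of the data have dense span in a Bargmann-Fock space. This paper determines how far that guarantee extends. For every continuous universal kernel and every Lipschitz system that is controllable in a bounded domain, with durations of trajectories unrestricted, the guarantee holds if and only if the dynamics belong to the native space of the kernel. Otherwise, every finite set of noise-free trajectories has a continuation with dense span along which the models converge to a wrong limit. Moreover, for Baire-generic data the models are unbounded at every state outside a set of Hausdorff dimension zero. Under a local steering condition, divergence persists for arbitrarily short trajectories near any state where the dynamics are not locally in the native space. For analytic systems outside the Bargmann-Fock space whose linearization along a nonconstant free motion is controllable, wrong limits occur with one initial state, one duration, and small sums of sinusoids as inputs. For an arbitrarily small perturbation of a Duffing oscillator, the limit can have the sign of the input reversed.
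\end{abstract}

\section{Introduction}
Dynamic mode decomposition (DMD) builds a model of a nonlinear system from a finite-rank operator fitted to recorded motions. In continuous time, a whole trajectory can be represented by an occupation kernel \cite{occ}. A trajectory together with its input can be represented by a control occupation kernel \cite{cldmd}, which is an element of a vector-valued reproducing kernel Hilbert space (vvRKHS) $H$, also called the native space of the kernel.

In \cite{source}, Abudia, Rosenfeld, and Kamalapurkar develop singular control Liouville DMD (SCLDMD). They show that the identified vector fields converge uniformly to the true ones when the data are rich, in the sense of having dense span. The autonomous case is treated in \cite{conv}, where the model is identified with unregularized occupation kernel regression. However, both results assume polynomial dynamics. The robotic manipulators that motivate \cite{source} are not polynomial, and neither is the oscillator in its numerical experiment. In \cite{cokr}, a regularized method with a universal kernel is shown to predict as well on average as any continuous model, and it is noted there that uniform convergence does not follow.

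For interpolation of point values, membership in the native space is often unnecessary. In \cite{nww} and \cite{escape}, Sobolev kernels are shown to recover rougher functions from suitable nodes. In \cite{yarotsky}, univariate exponential and Gaussian kernels are shown to recover every entire function from \emph{every} sequence of distinct nodes in a compact interval. Negative results include the Runge phenomenon \cite{platte} and inconsistency under noise \cite{li}, while inverse theorems infer smoothness from a rate of convergence \cite{wenzel}. It is therefore natural to expect that SCLDMD also converges beyond $H$, at least for some kernels.

The main contribution of this paper is a proof that, for controllable Lipschitz systems, the guarantee of \cite{source} extends to $H$ and to no system outside $H$, whichever continuous universal kernel is used (Corollary \ref{cor:iff}). The extension to $H$ is a routine projection argument, and the converse is the new part. Outside $H$, rich data can make the models converge to a wrong limit (Theorem \ref{thm:limit}). Generic data, which determine the system uniquely, make the models diverge, and a local form of this statement holds under any bound on the durations (Theorem \ref{thm:generic}). For analytic systems with a controllable linearization along a nonconstant free motion, and for the kernel of \cite{source}, one initial state and one duration suffice to produce wrong limits (Theorem \ref{thm:fixed}). Data and arithmetic are exact throughout.

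The mechanism is specific to controlled trajectories. Integrals add when trajectories are concatenated, so the discrepancy between two models along one motion can be canceled by a further motion. The trajectories with zero total discrepancy turn out to be rich whenever no combination of the rows of the discrepancy lies in $H$. This step is a global form of the multiplier rule for isoperimetric problems. The passage to generic data follows the usual Baire category argument for universal families \cite{ge}.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\R^n$ be bounded, open, and connected, let $X=\overline\Omega$, and let $U=[-\bar u,\bar u]^m$, with $\bar u>0$ and $m\geq1$. Consider the system
\begin{equation}\label{eq:sys}
\dot x=F(x,u)=f(x)+g(x)u,
\end{equation}
where $Y=\begin{pmatrix}f&g\end{pmatrix}$ is Lipschitz on $X$. For vectors and matrices, $|\cdot|$ denotes the largest absolute value of an entry.

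An \emph{experiment} $e$ consists of an initial state, a duration $T_e>0$, and a measurable input $u:[0,T_e]\to U$ whose trajectory $\gamma$ remains in $\Omega$. For $T\in(0,\infty]$, let $\E_T$ be the set of experiments with $T_e<T$. After rescaling time, $\E_T$ is an open subset of $\Omega\times(0,\infty)\times L^1([0,1];U)$. The space $\E_T^{\mathbb N}$ of \emph{data sequences}, with the product topology, is therefore completely metrizable. A property is \emph{generic} if it holds on a countable intersection of dense open sets.

Let $\mathcal C$ be the space of continuous functions $X\to\R^{1\times(m+1)}$ with the supremum norm. Throughout, $H$ is a vvRKHS on $X$ whose kernel is continuous and \emph{universal}, meaning that $H$ is dense in $\mathcal C$. Matrices with $d$ rows in these spaces form $\mathcal C^d$ and $H^d$. The Bargmann-Fock space of \cite{source}, which has a diagonal kernel with entries $\exp(x^\top y/\rho_i)$, is one example. It contains the polynomials and consists of restrictions of entire functions.

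For $w\in\mathcal C^d$, define
\[
J_w(e)=\int_0^{T_e}w(\gamma(t))\begin{pmatrix}1\\u(t)\end{pmatrix}dt\in\R^d .
\]
This quantity is additive under concatenation, and $J_Y(e)=\gamma(T_e)-\gamma(0)$. The control occupation kernel $\Gamma_e\in H$ is determined by $\langle h,\Gamma_e\rangle_H=J_h(e)$. It is continuous in $e$, by Gronwall's inequality and continuity of the kernel.

Two observations are used repeatedly. First, by universality, the kernels $\Gamma_e$ satisfy the same linear relations as the functionals $w\mapsto J_w(e)$ on $\mathcal C$. Second, if $J_w$ vanishes on all sufficiently short constant-input experiments from $x$, then $w(x)=0$, as is seen by dividing by the duration.

Given experiments $e_1,\dots,e_M$, let $\beta$ have rows $\Gamma_{e_i}$, let $G_\beta$ be their Gram matrix, and let $D$ have columns $J_Y(e_i)$. The SCLDMD model of \cite[Section VII]{source} is
\begin{equation}\label{eq:model}
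\hat Y_M=DG_\beta^+\beta,\qquad
\hat F_M(x,u)=\hat Y_M(x)\begin{pmatrix}1\\u\end{pmatrix},
\end{equation}
where $G_\beta^+$ is the pseudoinverse. This formula involves only the data, and it is defined whether or not $Y\in H^n$.

A \emph{continuum} is a nonempty compact connected set. The following results from topology are needed.
\begin{proposition}\label{prop:top}
(a) \cite[Theorems VI 7 and VI 8]{hw} For $N\geq1$, a continuous map from a cube of dimension at least $N+n$ into $\R^n$ is constant on some continuum of topological dimension at least $N$.

(b) \cite{bjj} If a continuum in $\R^d$ lies in no affine hyperplane, then the Minkowski sum of $d$ copies of it has nonempty interior.

(c) (Poincar\'e-Miranda, see \cite{kulpa}) A continuous map $\Psi:[-1,1]^d\to\R^d$ has a zero if, for each $i$, $\pm\Psi_i(s)\geq0$ whenever $s_i=\pm1$.
\end{proposition}

\section{Problem Statement}\label{sec:problem}
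\begin{definition}
A set or sequence of experiments is \emph{rich} if the span of its control occupation kernels is dense in $H$.
\end{definition}
Every dense subset of $\E_T$ is rich, by the second observation above. The objective is to find all systems for which $\hat Y_M\to Y$ uniformly on $X$ for every rich data sequence.

\begin{remark}\label{rem:d}
The hypotheses of \cite[Theorem 1]{source} also ask that the kernel differences $d_i$, which represent $\phi\mapsto\phi(\gamma_i(T_i))-\phi(\gamma_i(0))$, have dense span in a scalar Bargmann-Fock space. Each $d_i$ is orthogonal to the constants, so this can hold only modulo constants. The condition is also unnecessary, since $A_{f,g}^*\Gamma_{e_i}=d_i$ gives $P_\beta A_{f,g}P_d=P_\beta A_{f,g}$ in the notation of \cite{source}.
\end{remark}

For $Q\in\R^{d\times n}$ and $V\in H^d$, define the \emph{discrepancy} $R$ and the \emph{contact set} $Z_V$ by
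\[
R=QY-V,\qquad Z_V=\{e\in\E_\infty:J_R(e)=0\}.
\]
Write $h\perp Z$ if $J_h$ vanishes on a set $Z$ of experiments.

\begin{lemma}\label{lem:proj}
If $e_1,\dots,e_M\in Z_V$, then $Q\hat Y_M=P_MV$, where $P_M$ projects each row orthogonally onto the span of $\Gamma_{e_1},\dots,\Gamma_{e_M}$.
\end{lemma}
\begin{proof}
The $(j,i)$ entry of $QD$ is $\langle V_j,\Gamma_{e_i}\rangle_H$. Hence the $j$th row of $QDG_\beta^+$ solves the normal equations for the projection of the row $V_j$.
\end{proof}

Let $S=\{c\in\R^n:c^\top Y\in H\}$. The easy half of the answer is now immediate.
\begin{proposition}\label{prop:easy}
For rich data and $c\in S$, $c^\top\hat Y_M\to c^\top Y$ in $H$, and hence uniformly on $X$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:proj} with $Q=c^\top$ and $V=c^\top Y$.
\end{proof}

Except in case (b) of Theorem \ref{thm:generic} and in Proposition \ref{prop:short}, the rows of $Q$ are hereafter an orthonormal basis of $S^\perp$, and $d=n-\dim S$. Thus $d\geq1$ exactly when $Y\notin H^n$, and
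\begin{equation}\label{eq:outside}
\lambda^\top R\in H\implies\lambda=0 .
\end{equation}
By Proposition \ref{prop:easy}, every limit in $H^n$ of models built from rich data has the form
\[
Y_V=(I-Q^\top Q)Y+Q^\top V,\qquad V\in H^d.
\]
Conversely, Lemma \ref{lem:proj} and Proposition \ref{prop:easy} show that
\begin{equation}\label{eq:attain}
\hat Y_M\to Y_V\text{ in }H^n\text{ for every rich sequence in }Z_V.
\end{equation}
If $d\geq1$, then $Y_V\neq Y$. The following section provides the tools needed to show that $Z_V$ is rich.

\section{Cancellation of the Discrepancy}\label{sec:tools}
The first lemma, a form of Pexider's functional equation, will be applied to sets of pairs $(J_R(e),J_h(e))$.

\begin{lemma}\label{lem:add}
Let $L>0$. Let $B_1,B_2,B_3\subset\R^d\times\R$ be bounded sets whose projections to $\R^d$ contain $[-2L,2L]^d$, and let $A\subset\R^d\times\R$ contain the origin. Suppose that every $(0,y)\in A+B_1+B_2+B_3$ has $y=0$. Then there is $\lambda\in\R^d$ such that $y=\lambda^\top r$ for all $(r,y)\in A$ with $|r|\leq L$.
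\end{lemma}
\begin{proof}
Select $a_i(r)$ with $(r,a_i(r))\in B_i$ for $|r|\leq2L$. Then $a_1(r_1)+a_2(r_2)+a_3(r_3)=0$ whenever $r_1+r_2+r_3=0$. For $|r|,|s|\leq L$, comparison of the triples $(r,s,-r-s)$ and $(r+s,0,-r-s)$ gives
\[
a_1(r+s)-a_1(r)=a_2(s)-a_2(0)=a_1(s)-a_1(0),
\]
where the last equality is the case $r=0$. Thus $a_1-a_1(0)$ is additive and bounded, so it equals $\lambda^\top r$ on $[-L,L]^d$ for some $\lambda$. If $(r,y)\in A$ and $|r|\leq L$, then
\[
y=-a_1(-r)-a_2(0)-a_3(0)=a_1(0)-a_1(-r),
\]
which is $\lambda^\top r$.
\end{proof}

Cancellation requires families of experiments with common endpoints. Since the dynamics are only Lipschitz, these families are obtained from dimension theory.

\begin{lemma}\label{lem:cont}
Let $B\subset\Omega$ be a ball, let $U_*\subset U$ be a cube with nonempty interior, and suppose that $v^\top F>0$ on $B\times U_*$ for some $v\in\R^n$. Suppose that all trajectories from $p$ with inputs in $U_*$ remain in $B$ on $[0,\delta]$. Then, for every $N$, there is a continuum of such experiments of duration $\delta$, with a common final state, whose kernels span a space of dimension at least $N$.
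\end{lemma}
\begin{proof}
The kernel $\Gamma_e$ determines the images under $\gamma$ of the measures $dt$ and $u\,dt$. Since $v^\top\gamma$ is strictly increasing, $\gamma(t)$ is the unique point $x$ in the support of the first image for which the half-space $\{z:v^\top z\leq v^\top x\}$ has measure $t$. The second image assigns the value $\int_0^tu$ to this half-space. Hence $\Gamma_e$ determines $u$.

The inputs in $U_*$ that are constant on each of $N+n$ equal subintervals form a cube. By Proposition \ref{prop:top}(a), the final state is constant on a continuum of dimension at least $N$ in this cube. The map $e\mapsto\Gamma_e$ embeds the continuum in the span of its kernels, so that span has dimension at least $N$.
\end{proof}

A model must fit the recorded data, so it cannot be uniformly close to an arbitrary function. However, the exceptional set can be very small.

\begin{definition}
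A function $V$ is \emph{$\epsilon$-close} to $W$ on a compact set $X_*\subset X$ if $|V-W|<\epsilon$ on $X_*$ outside finitely many open balls whose radii satisfy $\sum_ir_i^\epsilon<\epsilon$.
\end{definition}
For continuous $W$, this is an open condition on $V\in\mathcal C^d$.

\begin{lemma}\label{lem:fit}
Fix finitely many experiments and $W_0\in\mathcal C^d$. Let $\mathcal V$ be the set of $V\in H^d$ with $J_V=J_{W_0}$ on these experiments.

(a) $W_0$ is a uniform limit of members of $\mathcal V$.

(b) For all $W\in\mathcal C^d$ and $\epsilon>0$, some member of $\mathcal V$ is $\epsilon$-close to $W$ on $X$.
\end{lemma}
\begin{proof}
Let $\Lambda$ map $w\in\mathcal C^d$ to its integrals along the experiments, and let $N$ be its rank. Since $H^d$ is dense, $\Lambda$ has a linear right inverse from its range into $H^d$. Correcting uniform approximations of $W_0$ by this right inverse proves (a).

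For any $r>0$, a partition of unity shows that the range of $\Lambda$ is spanned by images of functions supported in balls of radius $r$, and $N$ of them suffice. Hence $W$ can be changed on $N$ such balls so that its image is $\Lambda W_0$. Take $Nr^\epsilon<\epsilon$ and apply (a) to the changed function.
\end{proof}

\section{Convergence to Wrong Models}\label{sec:limits}
The system is called \emph{controllable} if for all $a,b\in\Omega$ some experiment starts at $a$ and ends at $b$. Fix $o\in\Omega$, and call an experiment from $o$ to $o$ a \emph{loop}. On loops, $J_Y=0$ and $J_R=-J_V$.

Call $V\in H^d$ \emph{balanced} if, for every $\lambda\neq0$, some loop has $\lambda^\top J_V>0$. By compactness of the unit sphere, finitely many loops then suffice. In particular, the balanced functions form an open set.

\begin{proposition}\label{prop:rich}
Let the system be controllable, let $d\geq1$, and let $V$ be balanced. Suppose that there is a continuum $\K$ of loops such that $J_V(\K)$ lies in no affine hyperplane. Then $Z_V$ is rich.
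\end{proposition}
\begin{proof}
By Proposition \ref{prop:top}(b), sums of sufficiently many copies of $J_R(\K)$ contain arbitrarily large balls. Since $V$ is balanced, the values of $J_R$ on finitely many loops generate $\R^d$ as a convex cone. Rounding coefficients to positive integers shows that every vector is within a fixed distance of $J_R(\ell)$ for some loop $\ell$. Appending one such loop therefore moves the center of a large ball to within a fixed distance of the origin. Consequently, for every $L$ there is a family of loops of bounded duration on which $J_R$ takes all values in $[-2L,2L]^d$.

It follows that from every $b\in\Omega$ there is an experiment $\alpha_b\in Z_V$ that ends at $o$: travel to $o$, and then cancel the discrepancy with a loop.

Let $h\in H$ satisfy $h\perp Z_V$. Apply Lemma \ref{lem:add} with $L=1$ to the pairs $(J_R,J_h)$. Take $B_1=B_2=B_3$ from the above family of loops, and let $A$ consist of the origin and the pairs of all experiments that end at $o$. The hypothesis of the lemma holds because these experiments can be concatenated.

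If $e$ ends at $b$ and $|J_R(e)|\leq1$, then $e$ followed by $\alpha_b$ has the same pair as $e$. Hence $J_h(e)=\lambda^\top J_R(e)$. This applies to all short experiments, so $h=\lambda^\top R$ on $\Omega$, and by continuity on $X$. By \eqref{eq:outside}, $h=0$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let \eqref{eq:sys} be controllable, and suppose that $Y\notin H^n$.

(a) $Z_V$ is rich for all $V$ in a dense open subset of the set of balanced functions.

(b) Given any experiments $e_1,\dots,e_k$, any $W\in\mathcal C^d$, and any $\epsilon>0$, there is a balanced $V$, $\epsilon$-close to $W$ on $X$, such that $Z_V$ is rich and contains $e_1,\dots,e_k$.

In both cases there is a rich data sequence in $\E_\infty$ for which $\hat Y_M\to Y_V\neq Y$ in $H^n$. In case (b), it can be chosen to begin with $e_1,\dots,e_k$.
\end{theorem}
\begin{proof}
By controllability, $F(p,u_*)\neq0$ for some $p\in\Omega$ and some $u_*$ interior to $U$. Lemma \ref{lem:cont} applies near $(p,u_*)$ with $v=F(p,u_*)$. Attach a fixed experiment from $o$ to $p$, and a fixed experiment from the common final state back to $o$. This translates all the kernels by one vector, which lowers the dimension of their span by at most one. Hence there are continua $\K$ of loops whose kernels span spaces of arbitrarily large dimension.

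Choose such a continuum and $\ell_0,\dots,\ell_d\in\K$ with linearly independent kernels. The determinant of the vectors $J_V(\ell_i)-J_V(\ell_0)$, $1\leq i\leq d$, is a nonzero continuous polynomial in $V$. It is nonzero on a dense open set, and Proposition \ref{prop:rich} gives (a).

For (b), choose the kernels of $\ell_0,\dots,\ell_d$ to be independent modulo those of $e_1,\dots,e_k$. Then there is $W_0\in\mathcal C^d$ such that $J_{W_0}(e_j)=J_{QY}(e_j)$ for all $j$, and such that the vectors $J_{W_0}(\ell_i)$ are the vertices of a simplex with the origin in its interior. Lemma \ref{lem:fit}(b) provides $V$ with the same integrals, and Proposition \ref{prop:rich} applies to it.

Any dense sequence in $Z_V$ is now rich, and \eqref{eq:attain} completes the proof.
\end{proof}

The data in Theorem \ref{thm:limit} are confined to a contact set. The following section shows that convergence also fails for data that are dense among all experiments, and hence determine $Y$ among all continuous functions.

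\section{Divergence for Generic Data}\label{sec:generic}
To treat short trajectories as well, a local counterpart of Theorem \ref{thm:limit}(b) is established first.

\begin{definition}
A state $x_*\in\Omega$ is \emph{steerable} if, for every $\tau>0$, all states in some neighborhood of $x_*$ can be driven to one common state by experiments in $\E_\tau$.
\end{definition}
For smooth systems, the Lie algebra rank condition at $x_*$ implies steerability. Indeed, Krener's construction \cite{krener} gives a short piecewise constant input whose final state has rank $n$ as a function of the lengths of the pieces, and the implicit function theorem applies.

\begin{proposition}\label{prop:short}
Let $0<T<\infty$ and let $x_*$ be steerable. Let $Q\in\R^{d\times n}$, $d\geq1$, be such that no $\lambda^\top QY$ with $\lambda\neq0$ agrees with a member of $H$ near $x_*$. Then there is a closed ball $X_*\subset\Omega$ centered at $x_*$ with the following property. For all $e_1,\dots,e_k\in\E_T$, $W\in\mathcal C^d$, and $\epsilon>0$, there is $V\in H^d$ such that
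\begin{enumerate}
\item $V$ is $\epsilon$-close to $W$ on $X_*$,
\item $e_1,\dots,e_k\in Z_V$, and
\item every $h\in H$ with $h\perp Z_V\cap\E_T$ vanishes on $X_*$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the ball.} If $Y(x_*)=0$, then no trajectory leaves or reaches $x_*$, contrary to steerability. Hence $v=F(x_*,u_*)\neq0$ for some $u_*$ interior to $U$. Choose a ball $B\subset\Omega$ about $x_*$ and a cube $U_*\subset U$ about $u_*$ with $v^\top F\geq v^\top v/2$ on $B\times U_*$. Choose $\delta>0$ such that $(3d+2)\delta<T$ and all trajectories that start near $x_*$ remain in $B$ for time $(3d+2)\delta$.

For small $\tau<\delta/2$, let $O$ be an open ball about $x_*$, of radius at most $\tau$, whose points can be driven to a state $p$ in time less than $\tau$. Let $\mathcal A$ consist of the experiments that start in $O$, reach $p$ in time less than $2\tau$, and then apply $u_*$ for time $\delta$. They share a final state $p_0$. Their first part stays within a constant multiple of $\tau$ of $x_*$. Along their second part, $v^\top x$ increases by at least $\delta v^\top v/2$. For $\tau$ small, they therefore lie in the half-space $\{v^\top x\leq v^\top p_0\}$. Fix such a $\tau$ and a closed ball $X_*\subset O$ about $x_*$.

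\emph{Step 2: a chain of continua.} Now let the $e_j$, $W$, and $\epsilon$ be given. Lemma \ref{lem:cont} successively gives continua $\K_1,\dots,\K_{3d}$, where $\K_i$ consists of experiments of duration $\delta$ from $p_{i-1}$ to a state $p_i$, and its kernels span at least $k+2$ dimensions. Except at their endpoints, these trajectories lie in the open slab
\[
\Sigma_i=\{x:v^\top p_{i-1}<v^\top x<v^\top p_i\}.
\]
Their functionals therefore still span at least $k+2$ dimensions when restricted to functions that vanish outside $\Sigma_i$. Two of these restrictions are independent modulo those of $e_1,\dots,e_k$. Hence there are $\pi_i^\pm\in\K_i$ and $w_i\in\mathcal C$, vanishing outside $\Sigma_i$, such that
\[
J_{w_i}(\pi_i^\pm)=\pm1,\qquad J_{w_i}(e_j)=0\quad(1\leq j\leq k).
\]

\emph{Step 3: the model.} By Lemma \ref{lem:fit}(b), some $V_0\in H^d$ has properties 1) and 2). Let $R_0=QY-V_0$, and choose $L$ with $|J_{R_0}|\leq L-1$ on $\E_T$. Set
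\[
R_1=R_0+4L\sum_{i=1}^{3d}\mathbf b_iw_i,
\]
where $\mathbf b_1,\dots,\mathbf b_{3d}$ lists the standard basis of $\R^d$ three times. Note that $R_1=R_0$ on $X_*$ and along the experiments in $\mathcal A$. By Lemma \ref{lem:fit}(a), there is $V\in H^d$ with property 2) whose discrepancy $R$ is so close to $R_1$ that property 1) holds and $|J_{R-R_1}|\leq1$ on $\E_T$. In particular, $|J_R|\leq L$ on $\mathcal A$.

\emph{Step 4: cancellation.} Concatenate experiments $\pi_i\in\K_i$, $1\leq i\leq d$. Since the slabs are disjoint, the $i$th coordinate of $J_R$ on the result is within $L$ of $4LJ_{w_i}(\pi_i)$. It is thus at least $3L$ if $\pi_i=\pi_i^+$, and at most $-3L$ if $\pi_i=\pi_i^-$.

For $\eta>0$, the open $\eta$-neighborhood of the continuum $J_R(\K_i)$ contains a path from $J_R(\pi_i^-)$ to $J_R(\pi_i^+)$. Let $d\eta<L$ and $r\in[-2L,2L]^d$. Proposition \ref{prop:top}(c), applied to the sum of these $d$ paths minus $r$, shows that $r$ is within $d\eta$ of the compact set $J_R(\K_1)+\dots+J_R(\K_d)$. Letting $\eta\to0$ shows that this set contains $[-2L,2L]^d$. The same holds for the second and third groups of $d$ continua.

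Let $h\perp Z_V\cap\E_T$. Apply Lemma \ref{lem:add} to the pairs $(J_R,J_h)$, with $B_1,B_2,B_3$ given by the three groups and $A$ given by $\mathcal A$ and the origin. All the concatenations involved lie in $\E_T$. Hence $J_h=\lambda^\top J_R$ on $\mathcal A$. A short experiment in $O$, followed by a suitable member of $\mathcal A$, is again in $\mathcal A$. By subtraction, $J_h=\lambda^\top J_R$ on short experiments in $O$, and so $h=\lambda^\top R$ on $O$. The hypothesis on $Q$ forces $\lambda=0$, which proves 3).
\end{proof}

\begin{theorem}\label{thm:generic}
Assume one of the following.

(a) The system is controllable, $Y\notin H^n$, $T=\infty$, and $X_*=X$.

(b) $T$, $x_*$, $Q$, and $X_*$ are as in Proposition \ref{prop:short}.

Then a generic data sequence in $\E_T$ is dense in $\E_T$, hence rich, and has these two properties.
\begin{enumerate}
\item For every $W\in\mathcal C^d$, a subsequence of $Q\hat Y_M$ converges to $W$ at all points of $X_*$ outside a set of Hausdorff dimension zero.
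\item $\limsup_M|\hat F_M(x,u)|=\infty$ for all $u\in U$ and all $x\in X_*$ outside a set of Hausdorff dimension zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Dense sequences are generic because $\E_T$ has a countable base. Let $\mathcal O(W,\epsilon,k_0)$ be the interior of the set of sequences for which $Q\hat Y_M$ is $\epsilon$-close to $W$ on $X_*$ for some $M\geq k_0$. The main step is to show that this open set is dense.

A nonempty basic open set of sequences restricts only the first $k$ terms, and it may be assumed that $k\geq k_0$. Among the allowed $(e_1,\dots,e_k)$, choose one whose Gram matrix has maximal rank. Take $V$ from Theorem \ref{thm:limit}(b) or Proposition \ref{prop:short}. In either case, the projection of $V$ onto the closed span of the kernels of $Z_V\cap\E_T$ equals $V$ on $X_*$. Append the terms of a dense sequence in $Z_V\cap\E_T$, omitting those that do not raise the rank. By Lemma \ref{lem:proj}, $Q\hat Y_M$ is $\epsilon$-close to $W$ on $X_*$ after finitely many steps.

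By construction, the rank of $G_\beta$ is locally maximal at $(e_1,\dots,e_M)$. Rank is lower semicontinuous, so it is locally constant there. Thus $G_\beta^+$ and $\hat Y_M$ are continuous at this tuple, and every sequence that begins with it lies in $\mathcal O(W,\epsilon,k_0)$. This proves density.

Intersect these sets over all $W$ in a countable dense subset of $\mathcal C^d$, all $\epsilon=2^{-j}$, and all $k_0$. Fix a data sequence in the intersection, and let $W_1,W_2,\dots\in\mathcal C^d$ be arbitrary. There are $M_1<M_2<\cdots$ such that
\[
|Q\hat Y_{M_j}-W_j|<2^{1-j}\quad\text{on }X_*\setminus N_j,
\]
where $N_j$ is a finite union of balls with $\sum_ir_i^{2^{-j}}<2^{-j}$. For any $s>0$ and all large $j$, the radii in $N_j$ satisfy $\sum_ir_i^s<2^{-j}$. Hence the points that lie in infinitely many $N_j$ form a set of Hausdorff dimension zero. The choice $W_j=W$ gives 1). Taking $W_j$ constant, with entries $j$ in the first column and zero elsewhere, gives 2).
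\end{proof}

The problem of Section \ref{sec:problem} can now be solved for controllable systems.

\begin{corollary}\label{cor:iff}
Let the Lipschitz system \eqref{eq:sys} be controllable, and let $H$ have a continuous universal kernel. The following are equivalent.
\begin{enumerate}
\item Every row of $\begin{pmatrix}f&g\end{pmatrix}$ belongs to $H$.
\item $\hat Y_M\to Y$ uniformly on $X$ for every rich data sequence in $\E_\infty$.
\item The models $\hat Y_M$ are uniformly bounded on $X$ for each sequence in some nonmeager subset of $\E_\infty^{\mathbb N}$.
\item For every probability law with full support on $\E_\infty$, independent experiments drawn from that law give $\hat Y_M\to Y$ uniformly, almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition \ref{prop:easy} shows that 1) implies 2). Generic sequences are dense, and samples from a law with full support are almost surely dense, so 2) implies 3) and 4). By Theorem \ref{thm:generic}, 3) implies 1).

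Finally, suppose that 1) fails. Take a dense sequence $(e_i)$ with unbounded models, and draw $e_i$ with probability proportional to $2^{-i^2}$. This law has full support. The probability that an index larger than $M$ is drawn before all of $1,\dots,M$ have been drawn is at most
\[
M2^{M^2}\sum_{j>M}2^{-j^2}\leq M4^{-M}.
\]
By the Borel-Cantelli lemma, almost surely, for every large $M$ the set of drawn indices equals $\{1,\dots,M\}$ at some time. By Lemmas \ref{lem:proj} and \ref{lem:fit}(a), applied to all $n$ rows, the model depends only on the set of experiments. The random models are therefore unbounded, and 4) fails.
\end{proof}

\section{One Initial State and a Fixed Duration}\label{sec:fixed}
The numerical experiment in \cite{source} uses a fixed duration and sums of sinusoids with frequencies in $[1,3]$. This section shows that these two restrictions do not exclude wrong limits, even when the initial state is also fixed.

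Let $H$ be a Bargmann-Fock space, and let $f$ and $g$ be real analytic on $\Omega$. Fix $x_0$ and $T<\infty$ such that the free motion $\gamma_0$ from $x_0$ remains in $\Omega$ on $[0,T]$. A small input $u\in C([0,T];\R^m)$ is identified with its experiment from $x_0$, and its trajectory is denoted by $\gamma_u$. Call $V\in H^d$ \emph{transversal} if $J_R(0)=0$ and the differential at $u=0$ of
\begin{equation}\label{eq:aug}
u\mapsto(\gamma_u(T),J_R(u))\in\R^{n+d}
\end{equation}
is onto.

\begin{theorem}\label{thm:fixed}
In this setting, suppose that $Y\notin H^n$, that $f(x_0)\neq0$, and that the linearization of \eqref{eq:sys} along $\gamma_0$ is controllable on $[0,T]$.

(a) The transversal functions form a dense open subset of the nonempty affine space $\{V\in H^d:J_V(0)=J_{QY}(0)\}$.

(b) For every transversal $V$ and every $\epsilon>0$, there is a rich data sequence for which $\hat Y_M\to Y_V\neq Y$ in $H^n$, all experiments start at $x_0$ and have duration $T$, and all inputs are finite sums of sinusoids with frequencies in $[1,3]$ and are bounded by $\epsilon$ on $[0,T]$.
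\end{theorem}
\begin{proof}
(a) Constant drift columns show that the affine space is nonempty. Transversality is open in it, because convergence in $H$ implies uniform convergence of first derivatives on $X$.

For a polynomial $b$ and $w=(0,b,0,\dots,0)$, $J_w(0)=0$ and the differential of $J_w$ at zero is $u\mapsto\int_0^Tb(\gamma_0)u_1\,dt$. Since $\gamma_0$ is not constant, these functionals span an infinite-dimensional space. Hence there is $W\in H^d$, with rows of this form, such that $u\mapsto(\gamma_u(T),J_W(u))$ has a surjective differential at zero. On a suitable space of inputs of dimension $n+d$, the determinant of the differential of \eqref{eq:aug} for $V-sW$ is then a polynomial in $s$ with nonzero coefficient of $s^d$. Thus $V-sW$ is transversal for all but finitely many $s$.

(b) Let $h\in H$ satisfy $J_h(u)=0$ for all sufficiently small $u$ with $J_R(u)=0$. The aim is to prove that $h=0$.

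Augment \eqref{eq:sys} by $\dot r=R(x)\begin{pmatrix}1&u^\top\end{pmatrix}^\top$. The linearization of the augmented system along the free motion is controllable on $[0,T]$ and has analytic coefficients. It is therefore controllable on every subinterval, by smooth inputs supported in the interior of that subinterval.

Divide $[0,T]$ into five equal intervals $I_1,\dots,I_5$. For $i=1,2,3$, the inverse function theorem provides small inputs supported in $I_i$, after which the state rejoins $\gamma_0$, and on which $J_R$ takes all values in a small cube $[-2L,2L]^d$. Form the sum of three such inputs, one for each interval, and a small input $w$ supported in $I_4\cup I_5$. Since $J_R(0)=0$ and $J_h(0)=0$, the pair $(J_R,J_h)$ of the sum is the sum of the four pairs. Lemma \ref{lem:add} gives $\lambda$ such that
\[
\zeta=(\zeta_0,\dots,\zeta_m)=h-\lambda^\top R
\]
satisfies $J_\zeta(w)=0$ for all small $w$ supported in $I_4\cup I_5$.

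Let $\varphi_t$ be the flow of $f$, let $g_i$ be the columns of $g$, and set $\Psi(x,s)=\int_0^s\zeta_0(\varphi_t(x))\,dt$. Every $z$ near $\gamma_0(T)$ equals $\gamma_w(T)$ for a small $w$ supported in $I_4$. The first variation of $J_\zeta$ at this $w$ vanishes in all directions supported in $I_5$. For $i=1,\dots,m$, this gives
\begin{equation}\label{eq:var}
\zeta_i(x)+\nabla_x\Psi(x,s)g_i(x)=0,
\end{equation}
where $x=\varphi_{-s}(z)$ and $0\leq s\leq T/5$. At $s=0$, \eqref{eq:var} reads $\zeta_i(z)=0$. By analyticity, $\zeta_1,\dots,\zeta_m$ vanish on $\Omega$.

The pairs $(x,s)$ with $0<s<T/5$ fill an open set, so \eqref{eq:var} can be differentiated in $s$ with $x$ fixed. The result is
\[
\nabla\zeta_0(z)\,D\varphi_s(x)g_i(x)=0.
\]
For $z=\gamma_0(T)$, the vectors $D\varphi_s(x)g_i(x)$ span $\R^n$ as $s$ and $i$ vary, by controllability on $I_5$. The same holds for nearby $z$. Hence $\zeta_0$ is constant near $\gamma_0(T)$, and so on $\Omega$. Since $J_\zeta(0)=0$, the constant is zero. Thus $h=\lambda^\top R$, and \eqref{eq:outside} gives $h=0$. The zeros of $J_R$ in any neighborhood of $u=0$ are therefore rich.

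Sums of sinusoids with frequencies in $[1,3]$ form a dense subspace of $C([0,T];\R^m)$, because a measure that annihilates them has an entire Fourier transform that vanishes on an interval. Choose $d$ such sums on whose span the differential of $J_R$ at zero is invertible. By the implicit function theorem, every small input can be corrected within that span to a zero of $J_R$. The correction is continuous, and it vanishes at small zeros of $J_R$. Hence sums of sinusoids are dense among the small zeros of $J_R$. A dense sequence of them is rich, and \eqref{eq:attain} completes the proof.
\end{proof}

\begin{remark}
The data in Theorems \ref{thm:limit} and \ref{thm:fixed} also satisfy the condition of Remark \ref{rem:d} modulo constants. Suppose that $\phi$ is orthogonal to all their kernel differences. In Theorem \ref{thm:limit}, the experiments $\alpha_b$ give $\phi(b)=\phi(o)$ for all $b\in\Omega$. In Theorem \ref{thm:fixed}, transversality gives $\phi=\phi(x_0)$ near $\gamma_0(T)$. In both cases the entire function $\phi$ is constant.
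\end{remark}

\section{Examples}\label{sec:examples}
\emph{The Duffing oscillator.} For $\eta\geq0$, consider
\[
\dot x=\begin{pmatrix}x_2\\x_1-x_1^3\end{pmatrix}+\begin{pmatrix}0\\b(x_1)\end{pmatrix}u,
\]
where $b(q)=2+\sin q+\eta/(1+q^2)$, and let $H$ be any Bargmann-Fock space. For $\eta=0$, this is the system simulated in \cite{source}. Its rows lie in $H$, so SCLDMD recovers it from every rich data sequence.

For $\eta>0$, $b$ is not entire, and $Q=\begin{pmatrix}0&1\end{pmatrix}$. The free motion $(q,\dot q)$ from $x_0=(2,-2)$ is periodic. Let $\Omega$ be a ball that contains it, let $T>0$ be arbitrary, and take
\[
V=\begin{pmatrix}x_1-x_1^3&-(2+\sin x_1)\end{pmatrix}.
\]
Then $R=\begin{pmatrix}0&a(x_1)\end{pmatrix}$ with $a(q)=b(q)+2+\sin q>0$. Thus $J_R(0)=0$, and the differential of $J_R$ at zero is $u\mapsto\int_0^Ta(q)u\,dt$.

The linearization $\ddot\xi=(1-3q^2)\xi+b(q)u$ is controllable, since $b>0$. The linear functionals of its final state are the maps $u\mapsto\int_0^Tp\,b(q)u\,dt$, where
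\begin{equation}\label{eq:jacobi}
\ddot p=(1-3q^2)p.
\end{equation}
If $V$ were not transversal, the positive function $a(q)/b(q)$ would solve \eqref{eq:jacobi} on $[0,T]$, and by analyticity on $\R$. However, $\dot q$ is a nontrivial solution with infinitely many zeros, so by Sturm's separation theorem every solution has a zero. Hence $V$ is transversal. By Theorem \ref{thm:fixed}, for every $\eta>0$ there are rich data on which SCLDMD converges to the oscillator of \cite{source} with $u$ replaced by $-u$.

\emph{Mechanical systems.} Consider $\ddot q=a(q,\dot q)+b(q,\dot q)u$ on a Euclidean ball about the origin, with $a$ and $b$ Lipschitz and $b$ invertible on its closure. Every state is steerable. To see this, add to a short free motion a small cubic polynomial that changes the initial position and velocity but not the final ones, and solve for $u$.

If $\bar u$ is large enough, the system is also controllable. Feedback converts it to $\ddot q=-q+\nu$. The choice $\nu=-\dot q$ brings any state close to the origin without leaving the ball, and a small $\nu$ completes the transfer. Reversal of time gives motions from the origin to any state.

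Consequently, if $a$ is not continuously differentiable in the ball, as with a saturating spring, then Theorems \ref{thm:limit} and \ref{thm:generic} apply to every continuous universal kernel whose native space consists of $C^1$ functions.

Smooth mechanics can fail as well. For the two-link manipulator of \cite[Section VI-B]{cokr}, $b$ is the inverse of the inertia matrix, and the first entry of $c^\top b$ is
\[
\frac{c_1p_2-c_2(p_2+p_3\cos q_2)}{p_1p_2-p_2^2-p_3^2\cos^2q_2},
\]
with positive parameters $p_i$. The denominator vanishes at complex points where $\cos q_2$ takes two opposite nonzero values. The quotient is therefore entire only if $c=0$. For every Bargmann-Fock space and large $\bar u$, rich data thus guarantee recovery of the two kinematic rows, and of no combination that involves an acceleration row.

\emph{A threshold in the kernel parameter.} The system $\dot x=-x+(1+e^{-x^2})u$ is controllable on $(-1,1)$ with $\bar u=1$. For the kernel $\exp(xy/\rho)$, the squared norm of $e^{-x^2}$ is $\sum_k\binom{2k}{k}\rho^{2k}$. By Corollary \ref{cor:iff}, SCLDMD recovers this system from all rich data exactly when $\rho<1/2$. In contrast, interpolation of point values of $f$ and $g$ with the same kernel converges for every $\rho>0$ and every sequence of distinct nodes in $[-1,1]$ \cite[Theorem 2]{yarotsky}.

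\section{Conclusion}
For controllable Lipschitz systems and continuous universal kernels, richness of the data guarantees convergence of the SCLDMD model to the true dynamics exactly when the dynamics lie in the native space. Outside that space, the models can converge to a wrong limit, and for generic data they diverge. Under the hypotheses of Theorems \ref{thm:generic}(b) and \ref{thm:fixed}, short trajectories do not remove these failures.

The results concern the unregularized model \eqref{eq:model} and genericity in the sense of Baire. They do not assert failure under any particular sampling law used in practice. They show that a convergence theorem for such systems beyond the native space must either modify the estimator or assume more about the data than density.

\end{document}
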